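\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{A Short Proof and the Range of Validity of the Scheduling Guarantee for V2V-Enhanced Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vehicular federated learning, model uploads must be scheduled under energy budgets and without knowledge of future channels. The main theorem of Yan \emph{et al.} bounds the optimality gap and the energy consumption of an online scheduler for this problem. In this paper, we show that the theorem is false as stated, and we prove its valid part by two chains of elementary inequalities, without Lyapunov analysis. The gap bound holds, with its original constant, whenever the square root in the theorem is real. This condition has the form $\theta\le1$ for an explicit ratio $\theta$. The energy bounds hold, also unchanged, when $\theta\le1/2$. Counterexamples within the original communication model show that neither threshold can be raised. We also prove a corrected guarantee that needs no condition on $\theta$.
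\end{abstract}

\section{Introduction}

In vehicular federated learning (VFL), \emph{source vehicles} (SOVs) train local models and send them to a roadside unit (RSU). A model is useful only if all of it arrives before the round ends. Vehicle-to-vehicle (V2V) links allow \emph{opportunistic vehicles} (OPVs) to act as relays, but every vehicle has limited energy and the channels change from slot to slot.

Yan \emph{et al.} \cite{yan} address this problem with the V2V-enhanced dynamic scheduling (VEDS) algorithm. It smooths the indicator of a completed upload into a sigmoid, rewards each bit by the slope of that sigmoid, and prices energy by virtual queues. Their main result \cite[Theorem~3]{yan} compares VEDS with the offline optimum, and consists of a gap bound and an energy bound for each vehicle. The argument given for it sums the drift of a quadratic Lyapunov function, substitutes the offline actions into the online problem, estimates the queues, and converts the linearized objective back to the sigmoid.

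In this work, we look for a simpler proof. The unrestricted statement cannot be proved, because it already fails for one vehicle and two slots. We therefore prove it on the largest range that a condition on one natural ratio $\theta$ allows. Our results are the following.

\begin{itemize}
\item We prove the gap bound whenever the theorem is well defined ($\theta\le1$), and the whole theorem when $\theta\le1/2$. The proof uses only the extreme slopes of the sigmoid and the fact that a sum of $T$ terms is at most $T$ times the largest.

\item We give a corrected guarantee for all parameters. It keeps the original gap term and adds two others, neither of which can be omitted.

\item We show that the gap bound can fail for every $\theta>1$, and the energy bounds for every $\theta\in(1/2,1]$. No deterministic online scheduler satisfies the unrestricted gap bound.
\end{itemize}

Section II discusses earlier work. Sections III and IV set out the model and the claimed bounds. Section V contains the short proof and the corrected guarantee, Section VI gives the counterexamples, and Section VII concludes.

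\section{Related Works}

Virtual queues and the drift-plus-penalty method are developed in \cite{neely}. In \cite{sun}, they give finite-horizon comparisons with an offline optimum for energy-constrained federated learning, where the objective is a sum over rounds. Ref.~\cite{yan} follows this pattern for an objective that depends on the total data delivered. In \cite{fedpgt}, a different cumulative objective is handled with surrogate variables, and a drift analysis is used to obtain an energy bound with no explicit dependence on the penalty weight. We know of no other proof, and no earlier correction, of \cite[Theorem~3]{yan}. The two learning convergence theorems of \cite{yan}, which motivate its objective, are not considered here.

Several ideas in our supplementary results are known. Charging each offline decision to the greedy decision of the same step comes from the analysis of greedy allocation \cite{fnw,lln}. The linear bound on the queues appears in \cite{yan}, and the square-root energy estimate in Theorem~2 is the usual drift calculation \cite{neely}. The adversary in Proposition~3 is the standard one for online matching \cite{kvv}.

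\section{System Model}

\subsection{VFL Model}
We use the model of \cite{yan} for a single round and omit the round index. There are SOVs $m\in\mathcal S$, OPVs $n\in\mathcal U$, an RSU $r$, and slots $t=1,\dots,T$ of length $\kappa$. The index $i$ runs over $\mathcal S\cup\mathcal U$. In slot $t$, SOV $m$ delivers $z_m(t)\ge0$ bits and vehicle $i$ spends communication energy $e_i(t)\ge0$. For a model of $Q>0$ bits, put
\[
Z_m\triangleq\sum_{t=1}^T z_m(t),\qquad
\zeta_m(t)\triangleq\min\Big\{\sum_{\tau<t}z_m(\tau),\,Q\Big\}.
\]
SOV $m$ has computation latency $t_m^{\text{cp}}$, and is \emph{eligible} in slot $t$ if $t_m^{\text{cp}}<(t-1)\kappa$ and $\zeta_m(t)<Q$. We write $E_i\ge0$ for the budget available for communication. In the notation of \cite{yan}, $E_m=E_m^{\text{cons}}-e_{m,k}^{\text{cp}}$ and $E_n=E_n^{\text{cons}}$.

\subsection{Communication Model}
Let $\beta$ be the bandwidth and $g_{i,j}(t)\ge0$ the channel gain divided by the noise power. An \emph{action} leaves the slot idle or serves one eligible SOV $m$, with powers $p_i\in[0,p_i^{\max}]$. Direct transmission (DT) gives
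\[
z_m(t)=\kappa\beta\log_2\big(1+p_mg_{m,r}(t)\big),\qquad e_m(t)=\kappa p_m.
\]
Cooperative transmission (COT) with relays $\mathcal R\subseteq\mathcal U$ gives
\[
z_m(t)=\frac{\kappa\beta}{2}\log_2(1+\gamma),\qquad
\gamma=\sum_{i\in\mathcal R\cup\{m\}}p_ig_{i,r}(t).
\]
It costs each participant $e_i(t)=\kappa p_i/2$, and decoding requires $\gamma\le p_mg_{m,n}(t)$ for all $n\in\mathcal R$. The other vehicles send and spend nothing. A \emph{schedule} is a sequence of $T$ actions.

\section{Problem Formulation}

\subsection{Offline and Online Problems}
For $\alpha>0$, let $\sigma(x)\triangleq[1+e^{-\alpha(x-Q)/Q}]^{-1}$. Its slope
\[
\sigma'(x)=\frac{\alpha}{4Q}\cosh^{-2}\frac{\alpha(x-Q)}{2Q}
\]
is positive, strictly increasing on $[0,Q]$, and has its global maximum at $Q$. Put $\psi\triangleq\sigma'(0)/\sigma'(Q)=\cosh^{-2}(\alpha/2)$. Keeping the problem labels of \cite{yan}, the offline problem is
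\begin{align*}
P2:\ \max_{\text{schedules}}\ &U\triangleq\sum_m\big[\sigma(Z_m)-\sigma(0)\big]\\
\text{s.t.}\quad&\sum_te_i(t)\le E_i,\quad\forall i.
\end{align*}
We have subtracted a constant from the objective. This changes no gap and makes $U\ge0$ for every schedule.

Let $\delta_i(t)\triangleq e_i(t)-E_i/T$. VEDS maintains the queues
\begin{equation}
q_i(1)=0,\qquad q_i(t+1)=\max\{q_i(t)+\delta_i(t),0\},\label{queue}
\end{equation}
and the weights $w_m(t)\triangleq\sigma'(\zeta_m(t))$. Given $V>0$, in each slot it solves
\[
P3:\ \max_{\text{actions}}\ V\sum_mw_m(t)z_m(t)-\sum_iq_i(t)e_i(t).
\]
We mark the VEDS schedule by $\dagger$ and an optimal schedule of $P2$ by $*$. Queues and weights are always those of VEDS.

\subsection{The Claimed Bounds}
Define
\begin{gather*}
W^*\triangleq\sum_{t,m}w_m(t)z_m^*(t),\qquad
W^\dagger\triangleq\sum_{t,m}w_m(t)z_m^\dagger(t),\\
\phi_i\triangleq\max_t\max\{|\delta_i^\dagger(t)|,|\delta_i^*(t)|\},\qquad
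\Phi\triangleq\sum_i\phi_i^2,
\end{gather*}
and let $X_i\triangleq\sum_te_i^\dagger(t)-E_i$ be the excess energy of vehicle $i$. Theorem~3 of \cite{yan} asserts, with no restriction on $V$, that
\begin{align}
U^*-U^\dagger&\le\frac{T^2\Phi}{V\psi},\label{gap}\\
X_i&\le\sqrt{2T^2\Phi-2VW^*},\quad\forall i\in\mathcal S\cup\mathcal U.\label{energy}
\end{align}
The statement in \cite{yan} does not say which schedule defines $\phi_i$ and the weights, so we have followed their use in its proof. Theorem~1 and the counterexamples below remain valid if $\phi_i$ is taken over the online schedule only, or if $W^*$ is formed with the offline values of $\zeta_m(t)$.

When $\Phi>0$, we set
\[
\theta\triangleq\frac{VW^*}{T^2\Phi}.
\]
The right side of (\ref{energy}) is then $T\sqrt{(2-2\theta)\Phi}$, which is real exactly when $\theta\le1$.

\section{Performance Analysis of VEDS}

\subsection{A Short Proof of the Original Bounds}

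\noindent\textbf{Theorem 1.} \emph{If the square root in (\ref{energy}) is real, i.e., $VW^*\le T^2\Phi$, then (\ref{gap}) holds. If $2VW^*\le T^2\Phi$, then (\ref{energy}) holds as well, for every SOV and every OPV.}

\noindent\emph{Proof:} The slope of $\sigma$ is at most $\sigma'(Q)$, and every weight is at least $\sigma'(0)=\psi\sigma'(Q)$. Since $U^\dagger\ge0$,
\begin{equation}
U^*-U^\dagger\le U^*\le\sigma'(Q)\sum_{t,m}z_m^*(t)\le\frac{W^*}{\psi}.\label{chain1}
\end{equation}
If $VW^*\le T^2\Phi$, this gives (\ref{gap}). Next,
\begin{equation}
X_i=\sum_t\delta_i^\dagger(t)\le T\phi_i\le\sqrt{T^2\Phi}.\label{chain2}
\end{equation}
If $2VW^*\le T^2\Phi$, then $T^2\Phi\le2T^2\Phi-2VW^*$, which gives (\ref{energy}).\hfill$\square$

The proof uses neither the queues nor $P3$. Hence, in these ranges, the bounds hold for any schedule, with $\Phi$ and the weights computed from that schedule, and they do not single out VEDS. Section VI shows that the optimality of VEDS for $P3$ does not extend either range.

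\subsection{A Guarantee for Every $V$}
The next result does depend on the algorithm. Let $N^\dagger$ be the number of uploads that VEDS completes.

\noindent\textbf{Theorem 2.} \emph{For every $V>0$,}
\begin{equation}
U^*-U^\dagger\le\frac{T^2\Phi}{V\psi}+\Big(\frac1\psi-1\Big)U^\dagger+2N^\dagger,\label{gap2}
\end{equation}
\emph{and every vehicle $i$ satisfies}
\begin{equation}
X_i\le\min\Big\{T\phi_i,\ \sqrt{T\Phi+2VW^\dagger}\Big\}.\label{energy2}
\end{equation}

\noindent\emph{Proof:} Given in Appendix \ref{appT2}.\hfill$\square$

Each completed upload contributes at least $\sigma(Q)-\sigma(0)=\frac12\tanh(\alpha/2)$ to $U^\dagger$. Thus (\ref{gap2}) implies
\[
U^*\le\Big(\cosh^2\frac\alpha2+4\coth\frac\alpha2\Big)U^\dagger+\frac{T^2\Phi}{V\psi}.
\]
Up to the original additive term, VEDS therefore attains a fraction of the offline value that depends only on $\alpha$. The fraction tends to zero for both small and large $\alpha$, in line with the recommendation of an intermediate $\alpha$ in \cite{yan}.

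\section{Counterexamples}

\subsection{Setups}
In all examples, $\kappa=\beta=1$ and $t_m^{\text{cp}}=1/2$. Thus slot 1 is idle and $q_i(2)=0$. Unless stated otherwise, $p_m^{\max}=1$ and there are no OPVs. Energy $e\in[0,1]$ spent at gain $g$ then delivers $\log_2(1+ge)$ bits by DT. COT can be ignored, since it delivers $\frac12\log_2(1+2ge)$ bits, which is less whenever $ge>0$.

For a first example, take one SOV with gain $1$, $T=Q=2$ and $E_m=1/2$. In slot 2 its queue is empty, so VEDS uses full power and $X_m=1/2$, whatever $V$ is. Also $T^2\Phi=9/4$ and $W^*=\sigma'(0)\log_2(3/2)$. At $V=9/(4W^*)$, the bound (\ref{energy}) reads $1/2\le0$.

\subsection{Sharpness of the Two Thresholds}

\noindent\textbf{Proposition 1.} \emph{For every $\theta_0>1$, there is an instance with $\theta=\theta_0$ in which (\ref{gap}) fails.}

\noindent\emph{Proof:} Given in Appendix \ref{appP1}.\hfill$\square$

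\noindent\textbf{Proposition 2.} \emph{For every $\theta_0\in(1/2,1]$ and $\alpha>0$, there is an instance with $\theta=\theta_0$ in which (\ref{energy}) fails for an SOV, and another in which it fails for an OPV.}

\noindent\emph{Proof:} Given in Appendix \ref{appP2}.\hfill$\square$

\subsection{Impact of Unknown Future Channels}
The instance of Proposition 1 has small $\alpha$, and uses the fact that $P2$ rewards bits beyond $Q$. For large $V$, the gap bound fails without either feature, and changing the algorithm does not help.

\noindent\textbf{Proposition 3.} \emph{Fix $\alpha>0$. For all sufficiently large $V$, every deterministic scheduler that does not see future channels violates (\ref{gap}) on an instance with two SOVs and three slots.}

\noindent\emph{Proof:} Let $T=Q=E_1=E_2=3$. Then $\delta_m(t)\in[-1,0]$ and $\delta_m(1)=-1$, so $\Phi=2$. Give both SOVs gain $1$ in slot 2. In slot 3, give gain $1$ to an SOV that the scheduler did not serve in slot 2, and gain $0$ to the other. Each SOV delivers at most one bit online, while an offline schedule can deliver two bits from one SOV. The gap is at least $\sigma(2)+\sigma(0)-2\sigma(1)$, which is positive by strict convexity on $[0,Q]$. The right side of (\ref{gap}) is $18/(V\psi)$ and tends to zero as $V\to\infty$.\hfill$\square$

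Here $N^\dagger=0$, so the term $(1/\psi-1)U^\dagger$ cannot be omitted from (\ref{gap2}). Appendix \ref{appP1} shows the same for $2N^\dagger$.

\subsection{Discussion of the Original Argument}
Three steps in \cite[Appendix D]{yan} account for these failures. Firstly, the offline action is substituted into $P3$, although it is unavailable if VEDS has already completed that upload. Secondly, the inequality $w_m(t)\ge\psi\sigma'(Q)$ is multiplied by $z_m^*(t)-z_m^\dagger(t)$, which can be negative. Thirdly, the nonnegative term $2VW^\dagger$ is dropped from under the square root in the energy estimate.

\section{Conclusions}
This paper has re-examined the performance guarantee of VEDS. Two elementary estimates have given the original gap bound for $\theta\le1$ and the original energy bounds for $\theta\le1/2$. Counterexamples have shown that both thresholds are best possible, so the unrestricted theorem does not hold. A corrected guarantee has been proved for every $V$. We have not optimized its multiplicative factor, and the best factor for a given $\alpha$ remains to be determined.

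\appendices

\section{Proof of Theorem 2}
\label{appT2}
Call a slot \emph{closing} if VEDS completes an upload in it. Let $\mathcal D$ consist of the SOVs that VEDS completes and the SOVs that the offline schedule serves in closing slots. At most one SOV is served per slot, so $|\mathcal D|\le2N^\dagger$. Since $0<\sigma<1$, these SOVs contribute at most $2N^\dagger$ to $U^*$.

Let $\mathcal A$ be the set of slots in which the offline schedule serves an SOV outside $\mathcal D$, and fix $t\in\mathcal A$. VEDS never completes that SOV, and no other restriction on an action depends on earlier actions. The offline action is therefore feasible for $P3$, and
\begin{align}
&V\sum_mw_m(t)\big[z_m^*(t)-z_m^\dagger(t)\big]\notag\\
&\qquad\le\sum_iq_i(t)\big[\delta_i^*(t)-\delta_i^\dagger(t)\big]\le2(t-1)\Phi,\label{compare}
\end{align}
because (\ref{queue}) gives $0\le q_i(t)\le(t-1)\phi_i$.

By the definition of $\mathcal D$, slot $t$ is not closing. Hence $\zeta_m^\dagger(t+1)=\zeta_m^\dagger(t)+z_m^\dagger(t)\le Q$ for every $m$, and convexity on $[0,Q]$ gives
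\begin{equation}
w_m(t)z_m^\dagger(t)\le\sigma\big(\zeta_m^\dagger(t+1)\big)-\sigma\big(\zeta_m^\dagger(t)\big).\label{convex}
\end{equation}
The right sides are nonnegative in all slots, and their sum over all $m$ and $t$ is at most $U^\dagger$. Applying the slope bounds as in (\ref{chain1}), and then (\ref{compare}) and (\ref{convex}), we obtain
\begin{align*}
\psi\sum_{m\notin\mathcal D}\big[\sigma(Z_m^*)-\sigma(0)\big]
&\le\sum_{t\in\mathcal A}\sum_mw_m(t)z_m^*(t)\\
&\le U^\dagger+\frac{T^2\Phi}{V}.
\end{align*}
Dividing by $\psi$ and adding the contribution of $\mathcal D$ proves (\ref{gap2}).

The first bound in (\ref{energy2}) is contained in (\ref{chain2}). For the second, the idle action has value zero in $P3$, so in every slot
\[
\sum_iq_i(t)e_i^\dagger(t)\le V\sum_mw_m(t)z_m^\dagger(t).
\]
By (\ref{queue}) and $\delta_i^\dagger(t)\le e_i^\dagger(t)$,
\[
q_i(t+1)^2\le q_i(t)^2+2q_i(t)e_i^\dagger(t)+\phi_i^2.
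\]
Summing over $i$ and $t$ gives $\sum_iq_i(T+1)^2\le T\Phi+2VW^\dagger$. Finally, $\delta_i^\dagger(t)\le q_i(t+1)-q_i(t)$ gives $X_i\le q_i(T+1)$, and (\ref{energy2}) follows.

\section{Proof of Proposition 1}
\label{appP1}
Take one SOV with $T=3$ and $E_m=1$. Its gain is $\epsilon\in(0,1/2]$ in slot 2 and $1$ in slot 3, and $Q=\log_2(1+\epsilon)$. For every $V$, VEDS uses full power in slot 2 and completes the upload, so $Z_m^\dagger=Q$.

An offline schedule that spends $x\in[0,1]$ in slot 2 delivers at most $\log_2[(1+\epsilon x)(2-x)]$ bits, which is less than $1$ if $x>0$. The optimum thus spends everything in slot 3 and has $Z_m^*=1$. It follows that $\Phi=4/9$ and $W^*=\sigma'(Q)=\alpha/(4Q)$, independently of $V$, and
\[
U^*-U^\dagger=\sigma(1)-\sigma(Q)=\frac12\tanh\frac{\alpha(1-Q)}{2Q}.
\]
As $\alpha\to0$, we have $\psi(U^*-U^\dagger)/W^*\to1-Q$. Choose $\epsilon$ with $1-Q>1/\theta_0$, then $\alpha$ small enough that this ratio exceeds $1/\theta_0$, and finally $V=\theta_0T^2\Phi/W^*$. Then $\theta=\theta_0$ and
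\[
U^*-U^\dagger>\frac{W^*}{\theta_0\psi}=\frac{T^2\Phi}{V\psi},
\]
as required.

In this instance, for fixed $\epsilon$, the gap is of order $\alpha$ while $(1/\psi-1)U^\dagger=O(\alpha^3)$. Taking $\alpha$ small and then $V$ large shows that (\ref{gap2}) fails without the term $2N^\dagger$.

\section{Proof of Proposition 2}
\label{appP2}
Since $\theta_0>1/2$, we can fix $T\ge2$ with
\begin{equation}
T-1>T\sqrt{2-2\theta_0}.\label{chooseT}
\end{equation}
Take one SOV with gain $1$ in every slot, $Q=T$ and $E_m=\epsilon\in(0,1)$. No schedule can complete the upload. By concavity, the offline optimum splits $\epsilon$ equally among slots $2,\dots,T$, so $0<Z_m^*\le\epsilon/\ln2$.

Consider the schedule that uses full power in slots $2,\dots,T$, and compute $\Phi$ and $W^*$ as if it were the online schedule. Then
\[
\Phi=(1-\epsilon/T)^2,\qquad0<W^*\le\sigma'(Q)\,\epsilon/\ln2.
\]
Set $V=\theta_0T^2\Phi/W^*$, so that $V\to\infty$ as $\epsilon\to0$. We check that VEDS does produce this schedule. In a slot $t\ge2$, the objective of $P3$ at energy $e\in[0,1]$ is
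\[
Vw_m(t)\log_2(1+e)-q_m(t)e.
\]
Since $q_m(t)\le T$, its derivative is at least $V\sigma'(0)/(2\ln2)-T$, which is positive for small $\epsilon$. Full power is then the unique maximizer, and $\theta=\theta_0$.

As $\epsilon\to0$, the excess $X_m=T-1-\epsilon$ tends to $T-1$, while the right side of (\ref{energy}) tends to $T\sqrt{2-2\theta_0}$. By (\ref{chooseT}), the bound fails for small $\epsilon$.

For the OPV case, keep $T$ and $Q$, and take one SOV $m$ and one OPV $n$ with
\begin{gather*}
g_{m,r}=0,\qquad g_{m,n}=1/\epsilon,\qquad g_{n,r}=1/2,\\
p_m^{\max}=\epsilon,\qquad E_m=T\epsilon,\qquad p_n^{\max}=2,\qquad E_n=\epsilon.
\end{gather*}
The SOV can never exceed its budget, its queue stays at zero, and $\phi_m=\epsilon$. With $p_m=\epsilon$, decoding is possible at every relay power, and relay energy $e\in[0,1]$ delivers $\frac12\log_2(1+e)$ bits. The argument above now applies to the OPV, with the rate halved and $\Phi=(1-\epsilon/T)^2+\epsilon^2\to1$. It gives $X_n=T-1-\epsilon$, which violates (\ref{energy}) for small $\epsilon$.

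\end{document}
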